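# Unavoidable Jumps of the Directional Multivariate Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional value at risk of Torres, Lillo and Laniado summarizes $n$ dependent losses by the vertex of an orthant that points in a chosen direction, and it yields an upper bound for the value at risk of a portfolio. For $n\ge3$ the direction does not determine the orthant, so a rule has to select one. We study rules that depend only on the direction and are defined on the whole sphere. The jump of a rule is the largest factor by which the portfolio bound can change under an arbitrarily small change of direction, in the worst case over regular distributions with non-negative portfolio loss. The QR rule used in the literature has jump $n-1$, the largest possible. Unless $n\in\{2,4,8\}$, every rule has jump greater than $1$ and at least $n^{1/4}/2$. Using finite affine planes, we construct a rule with jump $O(n^{1/3}\log^2n)$. For odd $n$ and fixed $\eta>0$, the least jump of a rule with $m$ continuous branches has exact order $n/m$ throughout $2\le m\le n^{2/3-\eta}$.

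## 1 Introduction

Value at risk (*VaR*) is a quantile of the loss distribution, so any extension to several risks requires a multivariate quantile. Embrechts and Puccetti (2006) and Cousin and Di Bernardino (2013) used level sets of the distribution and survival functions. Torres, Lillo and Laniado (2015a) allowed the underlying orthant to point in any direction $\mathbf u$, such as a principal component or a vector of portfolio weights. Their measure $VaR^{\mathbf u}_\alpha(\mathbf X)$ bounds the univariate *VaR* of the portfolio with weights $-\mathbf u$. Their Property 3.6 states that
$$VaR^{Q\mathbf u}_\alpha(Q\mathbf X)=Q\,VaR^{\mathbf u}_\alpha(\mathbf X)\tag{1.1}$$
for every orthogonal matrix $Q$.

The proof of (1.1) treats the orthant as determined by $\mathbf u$, but for $n\ge3$ it can still be turned about its axis. The published version (Torres et al., 2015b) notes this and selects one orthant by a QR decomposition. Later work keeps that selection (Torres et al., 2016a, 2016b). This leaves the question of how much of (1.1) a well-chosen selection can save. A modest requirement is that (1.1) hold approximately when $Q$ is close to the identity, which amounts to stability of the reported risk with respect to the direction.

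In this paper we quantify how far this requirement can be met. We consider rules that assign an orthant to every direction, independently of the data. We measure a rule by its *jump*, the worst factor by which the portfolio bound changes at a discontinuity when the portfolio loss is non-negative. The QR rule has the largest possible jump, $n-1$. Outside dimensions $2$, $4$ and $8$, no rule has jump below $n^{1/4}/2$. For odd $n$, a rule with $m$ continuous branches has jump at least $(n-1)/(m-1)$.

Our main result is a construction that attains the last bound. It does so up to a constant depending on $\eta$ when $m\le n^{2/3-\eta}$, and up to a factor $O(\log^2n)$ when $m\le n^{2/3}$. In particular, it gives a rule with jump $O(n^{1/3}\log^2 n)$ in every dimension. When the number of branches is unrestricted, we do not close the gap between the exponents $1/4$ and $1/3$.

The qualitative obstruction is classical (Bott and Milnor, 1958; Kervaire, 1958; Adams, 1962); for fields of regular polygons on surfaces, see Golovaty et al. (2022). Dubins and Schwarz (1981) and Adams et al. (2025) quantify discontinuities forced by theorems of Borsuk–Ulam type, and our lower bounds use the averaging argument familiar from that work. The number of branches as a measure of complexity goes back to the Schwarz genus, as used by Smale (1987). Ballas et al. (2026) study when continuity can be restored by adding vectors to a frame, which an orthant does not allow. We know of no earlier bounds on the jump considered here.

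Section 2 contains the definitions. Section 3 introduces the jump and evaluates it for the QR rule. Section 4 gives the lower bounds and Section 5 the construction. Conclusions are drawn in Section 6, and the proofs are collected in the Appendix.

## 2 Preliminaries

Fix $n\ge2$ and $\alpha\in(0,1)$. We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $\mathbf 1_E$ for the indicator vector of a set $E$, and $\mathbf e=\mathbf 1/\sqrt n$. A prime denotes transposition, and $P_{\mathbf u}=I-\mathbf u\mathbf u'$. Inequalities and absolute values of vectors and matrices are entrywise. The letter $C$ denotes absolute constants.

**Definition 2.1.** An *orientation rule* $R$ assigns to each $\mathbf u\in\mathbb S$ an orthogonal matrix $R_{\mathbf u}$ with $R_{\mathbf u}\mathbf u=\mathbf e$. Its oriented orthants are
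$$\mathfrak C^{\mathbf u}_{\mathbf x}=\{\mathbf z:R_{\mathbf u}(\mathbf z-\mathbf x)\ge0\}.$$
The rule has *at most $m$ branches* if $\mathbb S$ is a union of $m$ sets on each of which $\mathbf u\mapsto R_{\mathbf u}$ is uniformly continuous.

No regularity is required of a general rule. We call a random vector *regular* if it is integrable, absolutely continuous and has convex support.

**Definition 2.2** (Torres et al., 2015a). For a regular $\mathbf X$ with mean $\boldsymbol\mu$, $VaR^{\mathbf u}_\alpha(\mathbf X)$ is the point $\mathbf x$ of the line $\boldsymbol\mu+\mathbb R\mathbf u$ at which $\mathbb P[\mathbf X\in\mathfrak C^{\mathbf u}_{\mathbf x}]=\alpha$.

The position of this point on the line is determined by the *portfolio bound*
$$B_{\mathbf X}(\mathbf u)=-\mathbf u'\,VaR^{\mathbf u}_\alpha(\mathbf X).$$
For an orthogonal matrix $S$ and $\mathbf u=S'\mathbf e$, define
$$g_S(\mathbf z)=\mathbf u'\mathbf z+\sqrt n\max_i[-S\mathbf z]_i,\qquad b_{\mathbf X}(S)=VaR_\alpha\big(-\mathbf u'\mathbf X+g_S(\mathbf X-\boldsymbol\mu)\big),$$
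where the univariate $VaR_\alpha$ is the $\alpha$-quantile. The function $g_S$ is non-negative, convex, positively homogeneous and invariant under translation along $\mathbf u$.

**Lemma 2.3.** *For regular $\mathbf X$, the point in Definition 2.2 exists and is unique, $B_{\mathbf X}(\mathbf u)=b_{\mathbf X}(R_{\mathbf u})$, and $b_{\mathbf X}$ is continuous.*

Since $g_S\ge0$, this recovers the inequality $B_{\mathbf X}(\mathbf u)\ge VaR_\alpha(-\mathbf u'\mathbf X)$ of Torres et al. (2015a, Proposition 4.4).

We use one result from topology. Write $n$ as $2^{4a+b}$ times an odd number, with $0\le b\le3$, and put $\rho(n)=8a+2^b$.

**Theorem 2.4** (Adams, 1962). *The sphere $\mathbb S$ does not carry $\rho(n)$ continuous tangent vector fields that are linearly independent at every point.*

For odd $n$ this is the hairy ball theorem. Note that $\rho(n)\le2\log_2n+2$, and that $\rho(n)\le n-1$ unless $n\in\{2,4,8\}$.

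## 3 The jump of an orientation rule

**Definition 3.1.** The *jump* of a rule $R$ is
$$J(R)=\sup_{\mathbf u,\mathbf X}\ \frac{\limsup_{\mathbf v\to\mathbf u}B_{\mathbf X}(\mathbf v)}{\liminf_{\mathbf v\to\mathbf u}B_{\mathbf X}(\mathbf v)}.$$
The supremum runs over $\mathbf u\in\mathbb S$ and regular $\mathbf X$ whose portfolio loss $-\mathbf u'\mathbf X$ is non-negative. The value $\mathbf v=\mathbf u$ is allowed in the limits. We write $J_n$ for the infimum of $J(R)$ over all rules, and $J_{n,m}$ for the infimum over rules with at most $m$ branches.

The sign condition keeps the denominator positive, so a large ratio cannot come from cancellation between gains and losses.

Let $\mathcal R(\mathbf u)$ be the compact set of all limits of $R_{\mathbf v}$ along sequences $\mathbf v\to\mathbf u$, including the constant sequence. By Lemma 2.3, the limit values of $B_{\mathbf X}(\mathbf v)$ are the numbers $b_{\mathbf X}(S)$ with $S\in\mathcal R(\mathbf u)$. These are also the limit values of
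$$B_{Q\mathbf X}(Q\mathbf u)=b_{\mathbf X}(R_{Q\mathbf u}Q)\quad\text{as }Q\to I,$$
a quantity that would be constant under (1.1). Thus $J(R)$ measures the failure of (1.1) for arbitrarily small rotations.

A *transition matrix* of $R$ is a product $M=S_1S_2'$ with $S_1,S_2\in\mathcal R(\mathbf u)$ for some $\mathbf u$. It is orthogonal and satisfies $M\mathbf e=M'\mathbf e=\mathbf e$. Put
$$\kappa(M)=1-n\min_{i,j}M_{ij}.$$

**Property 3.2** (Matrix Formula). *$J(R)$ is the supremum of $\kappa(M)$ over the transition matrices of $R$. In particular, it does not depend on $\alpha$, and $1\le J(R)\le n-1$.*

The QR rule is defined for directions with non-zero components; see Torres et al. (2016b, Definition 2.2). It is $R_{\mathbf u}=Q_{\mathbf e}Q_{\mathbf u}'$, where $Q_{\mathbf u}$ is the Gram–Schmidt orthonormalization of $[\mathbf u,\operatorname{sgn}(u_2)\mathbf e_2,\dots,\operatorname{sgn}(u_n)\mathbf e_n]$.

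**Property 3.3** (Jump of the QR Rule). *Every extension of the QR rule to $\mathbb S$ has jump $n-1$.*

This jump already occurs at the portfolio that consists of the first asset alone.

## 4 Lower bounds for the jump

The first result applies to all rules, however irregular.

**Theorem 4.1.** *If $n\in\{2,4,8\}$, then $J_n=1$. For every other $n\ge3$, we have $J_n>1$ and*
$$J_n\ge\tfrac12\,n^{1/4}.$$

In odd dimensions, a small jump also requires many branches.

**Theorem 4.2.** *If $n\ge3$ is odd and $m\ge2$, then $J_{n,m}\ge(n-1)/(m-1)$.*

For three risks the optimum can be computed, and it is close to the worst value $2$.

**Proposition 4.3.** *$J_3=2\cos(\pi/9)=1.879\ldots$*

## 5 Orientation rules and affine planes

**Theorem 5.1.** *For every $n\ge3$ and every integer $m$ with $2\le m\le n^{2/3}$,*
$$J_{n,m}\le C\,\frac nm\left(\frac{\log n}{\log(2n\,m^{-3/2})}\right)^2.$$

Taking $m=\lfloor n^{2/3}\rfloor$ gives the first part of the next statement, and Theorem 4.2 completes the second.

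**Corollary 5.2.** *For every $n\ge3$, $J_n\le Cn^{1/3}\log^2n$. If $n$ is odd, $\eta>0$ and $2\le m\le n^{2/3-\eta}$, then*
$$\frac{n-1}{m-1}\le J_{n,m}\le\frac C{\eta^2}\,\frac nm.$$

Every orthogonal matrix has an entry of modulus at least $n^{-1/2}$. Hence a bound on the moduli of the entries of transition matrices cannot give a jump below $\sqrt n$. We use instead sparse matrices whose negative entries are much smaller than their largest entries.

Orthonormal bases with this feature arise from symmetric designs and their linked systems (Cameron, 1972; Kodalen, 2017). We need many such bases, and every direction must have small coordinates in one of them. We obtain them by randomly permuting a direct sum of affine planes, with special columns that absorb the large coordinates of the direction. The idea of flattening a vector before applying a sparse random matrix appears in Ailon and Chazelle (2009).

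In the next two lemmas, $q\ge5$ is a prime and $n\ge8q^3$.

**Lemma 5.3.** *There exist an orthogonal $n\times n$ matrix $H$ and the following subsets of its column indices: a partition into "blocks" of size at most $2q^2$, a family of at most $2n$ "lines" of size at most $q$, and a "spare set" $F$ of size $q+1$. Every row $\mathbf h$ of $H$ satisfies*

- *(a) $\mathbf h\ge-2q^{-3/2}\mathbf 1_E$ for some block $E$;*
- *(b) $|\mathbf h|\le5q^{-1/2}\sum_\ell c_\ell\mathbf 1_\ell$ for some weights $c_\ell\ge0$ on the lines, with $\sum_\ell c_\ell\le1$;*
- *(c) $\sum_{i\in F}|h_i|\le1/q$.*

*Moreover, (d) $|H'\mathbf 1|\le\mathbf 1+q\mathbf 1_F$.*

Put
$$s=q^2,\qquad\theta=\frac{2q^3}n,\qquad D=\left\lceil\frac{5\log n}{\log(1/\theta)}\right\rceil,\qquad\bar u_i=\min(|u_i|,q^{-1/2}).$$
A *copy* of $H$ is obtained by permuting its columns. It carries the permuted blocks, lines and spare set.

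**Lemma 5.4.** *There are copies $H_1,\dots,H_s$, with spare sets $F_1,\dots,F_s$, such that:*

*(i) for $j\ne k$, every line of $H_j$ meets each block of $H_k$, and also $F_k$, in at most $D$ points;*

*(ii) for every $\mathbf u\in\mathbb S$, more than half of the indices $j$ satisfy*
$$\sum_{i\in\ell}\bar u_i\le4Dq^{-1/2}\quad\text{for all lines $\ell$ of $H_j$.}\tag{5.1}$$

For a unit vector $\mathbf y$ and $\gamma=\mathbf e'\mathbf y$, define
$$W^-(\mathbf y)=I-\frac{(\mathbf y-\mathbf e)(\mathbf y-\mathbf e)'}{1-\gamma}\quad(\gamma\le0),$$
$$W^+(\mathbf y)=I-\frac{(\mathbf y+\mathbf e)(\mathbf y+\mathbf e)'}{1+\gamma}+2\mathbf e\mathbf y'\quad(\gamma\ge0).$$
The first matrix is a reflection. The second is the reflection with normal $\mathbf y+\mathbf e$ followed by the reflection with normal $\mathbf e$. Both send $\mathbf y$ to $\mathbf e$.

Let $\tau_j=(1+j/s)q^{-1/2}$ for $0\le j\le s$. Call an index $j\ge1$ *good* for $\mathbf u$ if (5.1) holds and no $|u_i|$ lies in the open interval $(\tau_{j-1},\tau_j)$. At most $q$ coordinates satisfy $|u_i|\ge q^{-1/2}$, and $q<s/2$, so a good index always exists. The rule is the following.

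> **Input:** a direction $\mathbf u$.
>
> 1. Take the first good index $j$, and let $L_j=\{i:|u_i|\ge\tau_j\}$.
> 2. Let $\Sigma_j$ be the permutation matrix that exchanges the elements of $L_j\setminus F_j$, in increasing order, with the first elements of $F_j\setminus L_j$, and fixes all other indices. This is possible because $|L_j|\le q<|F_j|$.
> 3. Put $G_j=H_j\Sigma_j$ and $\mathbf y_j=G_j\mathbf u$.
> 4. Return $R_{\mathbf u}=W^-(\mathbf y_j)G_j$ if $\mathbf e'\mathbf y_j\le0$, and $R_{\mathbf u}=W^+(\mathbf y_j)G_j$ otherwise.

**Proposition 5.5.** *This rule has at most $2q^2$ branches, and $J(R)\le CD^2n/q^2$.*

## 6 Conclusions

Outside dimensions $2$, $4$ and $8$, no orientation rule makes the directional *VaR* orthogonally invariant, even for small rotations. The least worst-case error factor lies between $n^{1/4}/2$ and $Cn^{1/3}\log^2n$, compared with $n-1$ for the QR rule. For odd $n$ and $2\le m\le n^{2/3-\eta}$ branches, with $\eta$ fixed, its order is $n/m$.

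These statements concern the worst case over distributions and rules on the whole sphere. The formula for $W^-(\mathbf u)$ is continuous for all $\mathbf u\ne\mathbf e$, so an analysis restricted to long-only portfolios can avoid jumps. The construction of Section 5 is asymptotic, and we have not required it to satisfy $R_{-\mathbf u}=-R_{\mathbf u}$.

Two questions remain open: the exact order of $J_n$, and whether a bound like Theorem 4.2 holds in even dimensions other than $2$, $4$ and $8$.

## Appendix

**Proof of Lemma 2.3.** Let $\mathbf u=S'\mathbf e$ and $Z_S=-\mathbf u'\mathbf X+g_S(\mathbf X-\boldsymbol\mu)$. For $\mathbf x=\boldsymbol\mu+\lambda\mathbf u$,
$$S(\mathbf X-\mathbf x)\ge0\iff\sqrt n\max_i[-S(\mathbf X-\boldsymbol\mu)]_i\le-\lambda\iff Z_S\le-\mathbf u'\mathbf x.$$
The variable $Z_S$ has no atoms, because boundaries of orthants are null sets. Its support is an interval, because it is a continuous function of a vector with connected support. Thus $\mathbb P[Z_S\le t]=\alpha$ has exactly one solution, which proves the first two claims. Finally, $Z_S$ is pointwise continuous in $S$, and a unique quantile is continuous under convergence in distribution. ∎

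**Proof of Property 3.2.** Let $S_1,S_2\in\mathcal R(\mathbf u)$, $M=S_1S_2'$ and $\kappa=\kappa(M)$. An orthogonal matrix of order $n\geq2$ has a non-positive entry, so $\kappa\ge1$. The entries of $M-\mathbf e\mathbf e'=S_1P_{\mathbf u}S_2'$ are inner products of vectors of squared length $1-1/n$, so $\kappa\le n-1$.

For $\mathbf z\perp\mathbf u$, the vector $\mathbf y=S_2\mathbf z$ is orthogonal to $\mathbf 1$, and $g_{S_2}(\mathbf z)\le\sqrt n$ means $\mathbf y\ge-\mathbf 1$. These conditions describe the simplex with vertices $n\mathbf e_j-\mathbf 1$. At the $j$-th vertex,
$$g_{S_2}(\mathbf z)=\sqrt n,\qquad g_{S_1}(\mathbf z)=\sqrt n\max_i(1-nM_{ij}).$$
By convexity, homogeneity and translation invariance, $g_{S_1}\le\kappa g_{S_2}$ everywhere. Equality holds at some $\mathbf z_0\perp\mathbf u$ with $g_{S_2}(\mathbf z_0)=\sqrt n$.

If $-\mathbf u'\mathbf X\ge0$, then $0\le Z_{S_1}\le\kappa Z_{S_2}$. Since these variables have no atoms, $0<b_{\mathbf X}(S_1)\le\kappa\,b_{\mathbf X}(S_2)$.

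Conversely, fix $p$ with $\max(\alpha,1-\alpha)<p<1$. Let $\mathbf Y$ equal $\mathbf z_0$ with probability $p$ and $-p\mathbf z_0/(1-p)$ otherwise, so that $\mathbb E\mathbf Y=0$. Let $\boldsymbol\xi$ be an independent regular vector with support $\{\mathbf x:\mathbf u'\mathbf x\le0\}$. For $\varepsilon>0$, the vector $\mathbf X=\mathbf Y+\varepsilon\boldsymbol\xi$ is regular with the same support. As $\varepsilon\to0$, $Z_{S_i}$ tends to $g_{S_i}(\mathbf Y)$, whose unique $\alpha$-quantile is $g_{S_i}(\mathbf z_0)$. Hence $b_{\mathbf X}(S_1)/b_{\mathbf X}(S_2)\to\kappa$. ∎

**Proof of Property 3.3.** Let $\mathbf v$ be the normalization of $-\mathbf e_1\pm t(\mathbf e_2+\dots+\mathbf e_n)$, and let $t\downarrow0$. Gram–Schmidt orthonormalization is continuous on invertible matrices, so $Q_{\mathbf v}\to\operatorname{diag}(-1,\pm1,\dots,\pm1)$. The two limits give the transition matrix
$$Q_{\mathbf e}\operatorname{diag}(1,-1,\dots,-1)Q_{\mathbf e}'=2\mathbf e\mathbf e'-I.$$
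Its least entry is $2/n-1$, so $\kappa=n-1$. ∎

**Proof of Theorem 4.1.** For $n\in\{2,4,8\}$, let $L_{\mathbf u}$ be left multiplication by $\mathbf u$ in the complex numbers, quaternions or octonions. Let $O$ be an orthogonal matrix sending the unit element to $\mathbf e$. Then $R_{\mathbf u}=OL_{\mathbf u}'$ is a continuous rule, so its jump is $1$.

Now let $n\notin\{2,4,8\}$ and $k=\rho(n)\le n-1$. Call a pair of matrices $(M,N)$ *matched* if there is a permutation $\pi$ such that
$$M_{i\pi(i)}>0.9\quad\text{and}\quad N_{i\pi(i)}>(k-1)|N_{il}|\qquad\text{for all $i$ and all $l\ne\pi(i)$.}$$
This is an open condition.

*Step 1: every rule has a transition matrix $M$ for which $(M,M-\mathbf e\mathbf e')$ is not matched.* Suppose otherwise. Then there is $\delta>0$ such that $(R_{\mathbf v}R_{\mathbf w}',R_{\mathbf v}P_{\mathbf u}R_{\mathbf w}')$ is matched whenever $\mathbf v$ and $\mathbf w$ are within $\delta$ of $\mathbf u$. Indeed, counterexamples with $\delta\to0$ would have a subsequence converging to a pair $(M,M-\mathbf e\mathbf e')$ with $M$ a transition matrix, contrary to openness.

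Cover $\mathbb S$ by finitely many open caps $U_a$ of radius $\delta$, and let $S_a$ be the value of $R$ at the center of $U_a$. When $U_a\cap U_b\ne\emptyset$, the entries of $S_aS_b'$ above $0.9$ determine the matching permutation $\pi_{ab}$.

If unit vectors satisfy $\mathbf x'\mathbf y>0.9$ and $\mathbf y'\mathbf z>0.9$, then $\|\mathbf x+\mathbf z\|>1.8$, so $\mathbf x'\mathbf z>0.62$. A row of an orthogonal matrix cannot have one entry above $0.9$ and another above $0.62$. Hence $\pi_{ac}=\pi_{bc}\circ\pi_{ab}$ whenever $U_a\cap U_b\cap U_c\ne\emptyset$. These permutations therefore define an $n$-sheeted covering of $\mathbb S$. It is trivial, since $\mathbb S$ is simply connected for $n\ge3$. After reordering the rows of each $S_a$, we may assume that every $\pi_{ab}$ is the identity.

Take a partition of unity $(\phi_a)$ subordinate to the cover, and define tangent fields
$$\mathbf V_i(\mathbf u)=\sum_a\phi_a(\mathbf u)P_{\mathbf u}S_a'\mathbf e_i,\qquad1\le i\le k.$$
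For $\mathbf u\in U_b$, the $k\times k$ matrix with entries $\mathbf V_i(\mathbf u)'S_b'\mathbf e_l$ is a convex combination of the leading $k\times k$ submatrices of the matrices $S_aP_{\mathbf u}S_b'$ with $\mathbf u\in U_a$. Each of these is strictly diagonally dominant with positive diagonal. So is their combination, which is therefore invertible. The $k$ fields are thus independent everywhere, contradicting Theorem 2.4.

*Step 2: if $K=\kappa(M)\le n^{1/4}/2$, then $(M,M-\mathbf e\mathbf e')$ is matched.* Since $K\ge1$, we have $n\ge16$. The matrix $A=M+(K-1)\mathbf e\mathbf e'$ is non-negative, has row sums $K$, and satisfies
$$A'A=AA'=I+(K^2-1)\mathbf e\mathbf e'.$$
Let $a\ge b$ be the two largest entries of a row of $A$. The squares in that row sum to at least $1$, so $1\le aK$ and $1\le a^2+bK$. The inner product of the two corresponding columns gives $ab\le K^2/n$. Therefore $b\le K^3/n$, and
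$$a^2\ge1-\frac{K^4}n\ge\frac{15}{16},\qquad b\le\frac{K^2}{an}\le\frac{0.3}{\sqrt n}.$$
Also $K/n\le1/(4\sqrt n)\le1/16$. Hence each row of $M-\mathbf e\mathbf e'=A-K\mathbf e\mathbf e'$ has one entry above $0.9$, and its other entries have modulus at most $0.3/\sqrt n$. The large entries lie in different columns, because $M$ is orthogonal. Finally, $k-1\le2\log_2n+1\le3\sqrt n$, so the pair is matched. By Step 1, $J_n\ge n^{1/4}/2$.

*Step 3: $J_n>1$.* An orthogonal $M$ with $\kappa(M)=1$ is non-negative, hence a permutation matrix. Its pair is matched because $1-1/n>(k-1)/n$. By compactness and openness, there is $\varepsilon_n>0$ such that the pair is matched whenever $\kappa(M)\le1+\varepsilon_n$. Step 1 gives $J_n\ge1+\varepsilon_n$. ∎

**Proof of Theorem 4.2.** Let $R$ have at most $m$ branches and jump $J$. The branches extend continuously to closed sets $\mathcal K_1,\dots,\mathcal K_m$ covering $\mathbb S$, and their values at $\mathbf u$ belong to $\mathcal R(\mathbf u)$. For $\mathbf u\in\mathcal K_j$, let $\mathbf V_j(\mathbf u)$ be the projection onto $\mathbf u^\perp$ of the first row of the $j$-th extension. By Property 3.2,
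$$\|\mathbf V_j\|^2=1-\frac1n,\qquad\mathbf V_j'\mathbf V_k\ge-\frac Jn\quad\text{on }\mathcal K_j\cap\mathcal K_k.$$
Extend each $\mathbf V_j$ to a continuous tangent field on $\mathbb S$, using Tietze's theorem and the projection $P_{\mathbf u}$. Combine these fields by a partition of unity subordinate to the $\delta$-neighborhoods of the $\mathcal K_j$. The resulting field has a zero, since $n$ is odd.

Letting $\delta\to0$ along a subsequence, we obtain a point $\mathbf u$ and convex weights $\lambda_j$, supported on $\{j:\mathbf u\in\mathcal K_j\}$, with $\sum_j\lambda_j\mathbf V_j(\mathbf u)=0$. Taking the squared norm and using $\sum_j\lambda_j^2\ge1/m$,
$$0\ge(n-1)\sum_j\lambda_j^2-J\Big(1-\sum_j\lambda_j^2\Big)\ge\frac{n-1-J(m-1)}m.\qquad∎$$

**Proof of Proposition 4.3.** The projections of the rows of $R_{\mathbf u}$ form a centered equilateral triangle in $\mathbf u^\perp$ of circumradius $\sqrt{2/3}$, and every such triangle arises in this way. If two triangles differ by a least rotation angle $\beta\in[0,\pi/3]$, their transition matrix has $\kappa=2\cos(\pi/3-\beta)$.

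Regard $T\mathbb S$ as a complex line bundle. Cubing a normalized vertex identifies the triangles with the unit vectors of $(T\mathbb S)^{\otimes3}$ and multiplies angles by three. A rule is thus a possibly discontinuous unit section of this bundle, and $\kappa=2\cos(\pi/9)$ corresponds to the angle $2\pi/3$.

Suppose $J(R)<2\cos(\pi/9)$. By compactness there is $\delta>0$ such that, for every $\mathbf u$, the values of the section within distance $\delta$ of $\mathbf u$ make pairwise angles below $2\pi/3$ after parallel transport to $\mathbf u$. No convex combination of such planar unit vectors vanishes: by Carathéodory's theorem it suffices to consider three of them, and their inner products exceed $-1/2$. A partition of unity then gives a continuous section without zeros. This is impossible, because the bundle has Euler number $6$.

For the reverse inequality, take a continuous unit section on the closed southern hemisphere and trivialize the bundle over the closed northern one. On the open northern hemisphere, extend the equatorial values along meridians and round them to a nearest cube root of unity. Use any cube root at the pole. Any two limit values at a point then make an angle of at most $2\pi/3$. ∎

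**Proof of Lemma 5.3.** Label the elements of the field $\mathbb F_q$ by $1,\dots,q$, and let $\Pi=\mathbb F_q^2$. Let $\mathbf v_c$ be $q^{-1/2}$ times the indicator of the vertical line $\{x=c\}$. Define a symmetric matrix indexed by $\Pi$ by
$$A_{(a,b),(x,y)}=q^{-1/2}\big(\mathbb 1[b+y=ax]-1/q\big).$$
Two non-parallel lines meet in one point. It follows that $A\mathbf v_c=0$ and $A^2=I-\sum_c\mathbf v_c\mathbf v_c'$.

For $0\le t\le q$, we construct an orthogonal matrix of order $q^2+t$. Adjoin to $\Pi$ a *border* of $t$ indices, with coordinate vectors $\mathbf f_1,\dots,\mathbf f_t$. If $t=0$, let $\Omega$ be the $q\times q$ identity. Otherwise let $\Omega$ be the reflection exchanging $\mathbf e_1$ and $\mathbf 1/\sqrt q$ in $\mathbb R^q$. Its first row and column have all entries $q^{-1/2}$, and its other entries are $\mathbb 1[a=c]-1/(q-\sqrt q)$. In both cases,
$$\Omega_{ac}\ge-2/q,\qquad|\Omega_{ac}|\le\min\big(1,\ \mathbb 1[a=c]+q^{-1/2}\big).$$
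Put $\boldsymbol\omega_c=\sum_a\Omega_{ac}\mathbf v_a$ and
$$H^{(t)}=A+\sum_{c>t}\boldsymbol\omega_c\mathbf v_c'+\sum_{c\le t}(\boldsymbol\omega_c\mathbf f_c'+\mathbf f_c\mathbf v_c').$$
This matrix maps the orthonormal family $\{\mathbf v_c\}\cup\{\mathbf f_c\}$ onto the orthonormal family $\{\boldsymbol\omega_c\}\cup\{\mathbf f_c\}$, which has the same span. On the orthogonal complement it acts as the isometry $A$. Hence it is orthogonal.

Take as lines the affine lines of $\Pi$ and the border. The border rows of $H^{(t)}$ are vectors $\mathbf v_c$, which satisfy (a) and (b). The row $\mathbf h$ indexed by $(a,b)$ has entries
$$A_{(a,b),(x,y)}+q^{-1}\Omega_{ax}\mathbb 1[x>t]\ \text{ on }\Pi,\qquad q^{-1/2}\Omega_{ac}\ \text{ on the border}.$$
All of them are at least $-2q^{-3/2}$. Also,
$$|\mathbf h|\le q^{-1/2}\mathbf 1_{\{b+y=ax\}}+q^{-1}\mathbf 1_{\{x=a\}}+2q^{-3/2}\mathbf 1_\Pi+q^{-1/2}\mathbf 1_{\text{border}}.$$
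Since $\Pi$ is a union of $q$ vertical lines, (b) follows.

For $t\ge1$, declare the first border index spare. Its column is $\boldsymbol\omega_1=\mathbf 1_\Pi/q$, which gives (c). The column sums satisfy (d), because
$$(H^{(0)})'\mathbf 1=\mathbf 1,\qquad(H^{(t)})'\mathbf 1=q\mathbf f_1+\sum_{c\le t}\mathbf v_c\quad(t\ge1).$$

Finally, write $n=pq^2+r$ with $q+1\le r\le q^2+q$. Then $p\ge q+1$, and $r=t_1+\dots+t_{q+1}$ for some integers $1\le t_i\le q$. Let $H$ be the direct sum of the matrices $H^{(t_i)}$ and $p-q-1$ matrices $H^{(0)}$, with the summands as blocks. There are $q+1$ spare indices and at most $p(q^2+q+1)\le2n$ lines. ∎

**Proof of Lemma 5.4.** Choose the $s$ permutations independently and uniformly. Note that $\theta^D\le n^{-5}$.

A given line of $H_j$ meets a given block of $H_k$, or $F_k$, in at least $D$ points with probability at most $q^D(2q^2/n)^D=\theta^D$. There are at most $s^2\cdot2n\cdot n\le2n^4$ such events. So (i) fails with probability at most $2/n$.

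For (ii), fix $s$ lines of $H$, with repetitions allowed. Let $\ell_j$ be the image of the $j$-th of them in $H_j$, and put $\mathbf d=\sum_j\mathbf 1_{\ell_j}$. With $z=\theta^{-1/2}>1$,
$$z^{(d_i-D)_+}\le1+\sum_{\substack{Z\subset\{1,\dots,s\}\\|Z|>D}}z^{|Z|}\,\mathbb 1[i\in\ell_j\text{ for all }j\in Z].$$
Any $r$ distinct incidences $i\in\ell_j$ hold simultaneously with probability at most $(q/n)^r$. Multiply the last inequality over $i$, expand, and take expectations. Since $szq/n=\sqrt\theta/2$,
$$\mathbb E\,z^{\sum_i(d_i-D)_+}\le\Big(1+\sum_{r>D}(\sqrt\theta/2)^r\Big)^n\le(1+\theta^{D/2})^n\le2.$$
By Markov's inequality, the bound
$$\sum_i(d_i-D)_+\le Ds\tag{A.1}$$
fails with probability at most $2n^{-5s/2}$. There are at most $(2n)^s$ choices of lines, and $2(2n)^sn^{-5s/2}<1/2$. Hence there are copies for which (i) holds and (A.1) holds for every choice of one line from each copy.

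Fix such copies. Given $\mathbf u$, let $\ell_j$ be a line of $H_j$ that maximizes $\sum_{i\in\ell}\bar u_i$. We have $\|\bar{\mathbf u}\|\le1$, $\bar u_i\le q^{-1/2}$ and $\sum_id_i\le qs$. Therefore
$$\sum_j\sum_{i\in\ell_j}\bar u_i=\mathbf d'\bar{\mathbf u}\le\|\min(\mathbf d,D)\|+q^{-1/2}Ds\le\sqrt{Dqs}+Dq^{3/2}\le2Dq^{3/2}.$$
So fewer than $s/2$ of the inner sums exceed $4Dq^{-1/2}$. ∎

**Proof of Proposition 5.5.** The set of directions for which $j$ is good is compact. On this set $L_j$, and hence $G_j$, is locally constant. Split it into the two compact sets where $\mathbf e'\mathbf y_j\le0$ and where $\mathbf e'\mathbf y_j\ge0$. The maps $W^-(\mathbf y_j)G_j$ and $W^+(\mathbf y_j)G_j$ are continuous on them, so the rule has at most $2s$ branches.

Moreover, each element of $\mathcal R(\mathbf u)$ is the value at $\mathbf u$ of one of these maps whose domain contains $\mathbf u$. Every transition matrix therefore has the form
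$$W\,N\,\widetilde W',\qquad N=G_jG_k',\quad W=W^\pm(\mathbf y_j),\quad\widetilde W=W^\pm(\mathbf y_k),$$
where $j$ and $k$ are good for the same $\mathbf u$. The two signs may differ, and $j=k$ is allowed.

*Step 1: the vector $\mathbf y_j$ has small entries.* By (b) and (5.1), every row $\mathbf h$ of $H_j$ satisfies
$$|\mathbf h|'\bar{\mathbf u}\le20D/q.\tag{A.2}$$
For $i\notin F_j$ we have $|[\Sigma_j\mathbf u]_i|\le2\bar u_i$. Indeed, if $i\notin L_j$, this coordinate is $u_i$, and $|u_i|\le2q^{-1/2}$. If $i\in L_j$, it is a coordinate of $\mathbf u$ from outside $L_j$, while $\bar u_i=q^{-1/2}$. The indices in $F_j$ contribute at most $1/q$ to $|\mathbf h'\Sigma_j\mathbf u|$, by (c). Thus
$$\|\mathbf y_j\|_\infty,\ \|\mathbf y_k\|_\infty\le41D/q.\tag{A.3}$$

*Step 2: estimates for $N$.* We claim that
$$N_{il}\ge-124D/q^2\ \text{ for all }i,l,\qquad\|N\mathbf e\|_\infty,\ \|N'\mathbf e\|_\infty\le31D/q.\tag{A.4}$$
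If $j=k$, then $N=I$ and the claim holds. Let $j\ne k$, and put
$$T=F_j\cup F_k\cup\{i:|u_i|\ge q^{-1/2}\}.$$
Both $\Sigma_j$ and $\Sigma_k$ fix every index outside $T$. Let $\mathbf g=\Sigma_j\mathbf h$ be a row of $G_j$. We use (c) on $F_j$, (b) and Lemma 5.4(i) on $F_k$, and (A.2) on the rest of $T$. This gives
$$\sum_{i\in T}|g_i|=\sum_{i\in T}|h_i|\le\frac1q+\frac{5D}{\sqrt q}+\frac{20D}{\sqrt q}\le\frac{26D}{\sqrt q}.\tag{A.5}$$
The same bound holds for every row $\tilde{\mathbf g}$ of $G_k$.

By (a), $\mathbf g\ge-2q^{-3/2}\mathbf 1_{E\cup T}$ for some block $E$ of $H_j$. By (b) and Lemma 5.4(i), $\sum_{i\in E\setminus T}|\tilde g_i|\le5D/\sqrt q$. So the terms of $\mathbf g'\tilde{\mathbf g}$ with $g_i<0$ have total modulus at most
$$2q^{-3/2}\cdot31Dq^{-1/2}=62D/q^2.$$
The same holds for the terms with $\tilde g_i<0$, and all other terms are non-negative. This proves the first part of (A.4).

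By (d), $|G_k'\mathbf 1|\le\mathbf 1+q\mathbf 1_T$. By (b), $\|\mathbf g\|_1\le5\sqrt q$. With (A.5), this gives $|\mathbf g'G_k'\mathbf 1|\le31D\sqrt q$. Dividing by $\sqrt n\ge q^{3/2}$ bounds $N\mathbf e$, and exchanging $j$ and $k$ bounds $N'\mathbf e$.

*Step 3: the effect of the reflections.* Let $Y=[\mathbf y_j,\mathbf e]$ and $\widetilde Y=[\mathbf y_k,\mathbf e]$. The definitions of $W^\pm$ give $W=I+Y\Gamma Y'$ and $\widetilde W=I+\widetilde Y\widetilde\Gamma\widetilde Y'$, where $\Gamma$ and $\widetilde\Gamma$ are $2\times2$ matrices with entries of modulus at most $2$. Hence
$$WN\widetilde W'-N=Y\Gamma(N'Y)'+(N\widetilde Y)\widetilde\Gamma'\widetilde Y'+Y\Gamma(Y'N\widetilde Y)\widetilde\Gamma'\widetilde Y'.$$
Now $N\mathbf y_k=\mathbf y_j$ and $N'\mathbf y_j=\mathbf y_k$. By (A.3) and (A.4), all entries of $Y$, $\widetilde Y$, $N'Y$ and $N\widetilde Y$ have modulus at most $41D/q$. The entries of $Y'N\widetilde Y$ are inner products of unit vectors. So the right-hand side has entries of modulus at most $CD^2/q^2$.

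Together with (A.4), this shows that all entries of every transition matrix are at least $-CD^2/q^2$. Property 3.2 completes the proof. ∎

**Proof of Theorem 5.1.** Put $\Lambda=\log n/\log(2nm^{-3/2})$, which is at least $1$ because $2\le m\le n^{2/3}$.

If $m<400$, use the two-branch rule $R_{\mathbf u}=W^\pm(\mathbf u)$. Its jump is at most $n-1\le400n/m$.

If $m\ge400$, Bertrand's postulate gives a prime $q$ with $\sqrt m/4<q\le\sqrt m/2$. Then $q\ge5$, $2q^2\le m$ and $8q^3\le m^{3/2}\le n$. Also $1/\theta\ge2nm^{-3/2}$, so $D\le6\Lambda$. Proposition 5.5 gives a rule with at most $m$ branches and jump at most $C\Lambda^2n/m$. ∎
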